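# Learning the Languages of Deterministic k-Occurrence Expressions from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regular expressions in XML schemas are deterministic, and in practice each element name occurs in them at most $k$ times for a small $k$. Bex, Gelade, Neven and Vansummeren learn such expressions with a heuristic based on Hidden Markov Models, and test it on words generated by tossing independent coins at the operators of the target. We prove that, for every fixed $k$, the target language can be identified exactly from such words, with high probability and in polynomial time. The polynomial is in a given bound $m$ on the size of the target, its expected word length, and the inverse probabilities of its coin outcomes, its transitions, and the direct routes to its positions. Only positive examples are used, and no distinguishability or genericity of the probabilities is assumed. The output is a deterministic $k$-occurrence automaton, not an expression. For the generator of Bex et al., with $k$ and the nesting depth of iteration fixed, the cost of learning is polynomial in the size, the expected word length, and the number of examples needed to see every transition once.

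## 1. Introduction

A DTD describes the admissible children of an XML element by a deterministic regular expression. A program that infers a DTD from documents must therefore learn such expressions, and it sees only words that belong to the target. Bex, Gelade, Neven and Vansummeren [2010] showed that the full class cannot be learned in the limit from positive data. They proposed to concentrate on *$k$-occurrence regular expressions* ($k$-OREs), in which no letter is used more than $k$ times.

Their article gives two learners. The first is provably correct, but takes time exponential in the size of the alphabet. The second, iDRegEx, regards the sample as the output of a random process. It fits an automaton by the Baum–Welch method and then translates it into an expression. It recovers most of their synthetic targets from samples that *cover* the target, that is, use every transition of its Glushkov automaton. It comes with no guarantee of finding the target.

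The question behind these experiments is whether a moderate number of random examples determines the target, and whether the target can then be found efficiently. For $k=1$ it suffices to record which letters are adjacent. For $k\ge2$, the learner must work out which copy of a letter produced each symbol of the sample, and this may depend on choices made arbitrarily long before. We answer the question for every fixed $k$, in the following setting.

### 1.1 Problem setting

Expressions are built from letters by concatenation $s\cdot s'$, disjunction $s+s'$, option $s?$ and iteration $s^+$. We read $s^*$ as $(s^+)?$. A *subexpression* is a node of the parse tree and a *position* is a leaf. We write $y\in t$ if position $y$ lies in subexpression $t$. Throughout, the target has the form $r=(\triangleright\cdot r')\cdot\triangleleft$ with two fresh markers, which the learner can add to its examples.

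**Definition 1.1 (Generator).** The *graph* of $r$ has two nodes $\mathrm{in}(t)$ and $\mathrm{out}(t)$ for each subexpression $t$. The *edges of $t$* are as follows.

- If $t$ is a position, an edge from $\mathrm{in}(t)$ to $\mathrm{out}(t)$ *emits* it. All other edges are *silent*.
- If $t=s\cdot s'$, edges lead from $\mathrm{in}(t)$ to $\mathrm{in}(s)$, from $\mathrm{out}(s)$ to $\mathrm{in}(s')$, and from $\mathrm{out}(s')$ to $\mathrm{out}(t)$.
- If $t$ is a disjunction, option or iteration, then for each child $s$, edges lead from $\mathrm{in}(t)$ to $\mathrm{in}(s)$ and from $\mathrm{out}(s)$ to $\mathrm{out}(t)$.
- An option $t=s?$ also has an edge from $\mathrm{in}(t)$ to $\mathrm{out}(t)$.
- An iteration $t=s^+$ also has a *back edge* from $\mathrm{out}(s)$ to $\mathrm{in}(s)$. Its edge into $\mathrm{out}(t)$ is its *exit edge*.

A *generator* assigns to the edges leaving each node positive probabilities that sum to one. A *random word* consists of the letters emitted by the random walk from $\mathrm{in}(r)$ to $\mathrm{out}(r)$. ∎

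We write $u\leadsto u'$ if a silent path, possibly empty, leads from $u$ to $u'$. Position $z$ is a *successor* of $y$, written $y\to z$, if $\mathrm{out}(y)\leadsto\mathrm{in}(z)$. These pairs are the transitions of the Glushkov automaton. The expression is *deterministic* if no position has two successors with the same letter.

Let $\alpha(y,z)$ be the probability that the walk from $\mathrm{out}(y)$ emits $z$ next. The *weight* of a position $x$ is the product, over the disjunctions and options above $x$, of the probability of entering the child that contains $x$. This is the probability of reaching $x$ directly, in the first round of every iteration above it.

**Definition 1.2 (Scale).** A generator has *scale* $m$ if

1. $r$ has at most $m$ subexpressions, and a random word has expected length at most $m$;
2. every edge has probability at least $1/m$, and $\alpha(y,z)\ge1/m$ whenever $y\to z$; and
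3. every position has weight at least $1/m$. ∎

A *deterministic $k$-occurrence automaton* ($k$-OA) is a partial DFA in which all transitions into a state carry the same letter, and each letter enters at most $k$ states.

**Theorem 1.3.** *For every $k$ there are a constant $c_k$ and a randomized algorithm with the following property. Let $r$ be a deterministic $k$-ORE with a generator of scale $m$. Given $m$, a number $\delta\in(0,1/2)$, and independent random words, the algorithm runs in time $O(m^{c_k}\log(1/\delta))$. With probability at least $1-\delta$ it outputs the minimal DFA of $L(r)$ and a deterministic $k$-OA for $L(r)$.*

The output depends only on $L(r)$. Overestimating $k$ or $m$ thus costs time and examples, but does not change the result.

The generator of Bex et al. [2010, Section 5.3] chooses uniformly among the operands of a disjunction, takes an option with probability $1/2$, and exits an iteration with probability $1/3$.

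**Corollary 1.4.** *Fix $k$. Let $r$ be a deterministic $k$-ORE with $n$ subexpressions and iterations nested at most $d$ deep. Suppose that, under the generator of Bex et al., the expected word length is $\ell$ and $N$ random words cover $r$ with probability at least $1/2$. Given these numbers, $L(r)$ can be identified with probability $1-\delta$ in time polynomial in $n$, $\ell$, $N$, $3^d$ and $\log(1/\delta)$.*

*Proof.* A random word uses any given transition with probability at least $1/(2N)$. It emits $y$ at most $\ell$ times on average, so $\alpha(y,z)\ge1/(2N\ell)$ whenever $y\to z$. The expected number of emissions of a position is at least $1/(2N)$ and at most $3^d$ times its weight. Every edge has probability at least $1/n$. Hence the generator has scale $\lceil n+2N(\ell+3^d)\rceil$. ∎

### 1.2 Outline and Contributions

The learner does not try to tell all positions apart. It learns to compute, for any prefix of a word, a few statistics of the continuation, which we call the *profile*. The profile includes the set of letters that may come next. Positions with equal profiles may still have different languages.

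Section 3 proves two facts about deterministic $k$-OREs.

- The copy of a letter at which a prefix ends is determined by the profiles and letters seen at certain steps of the prefix. The rule that selects these steps belongs to a list of polynomial length (Lemma 3.7).
- Once a prefix has been suitably shortened, a random word reproduces these observations with inverse-polynomial probability. It does so no later than the given prefix, in a certain well-ordering (Proposition 3.11).

Section 4 turns these facts into an algorithm. It grows a table from which profiles are deduced, and abstains whenever the table is insufficient. With high probability no deduction is ever wrong, so errors do not accumulate. The well-ordering shows that when the table stops growing, it determines the profile of every prefix, however unlikely.

The exponent $c_k$ comes from Ramsey's theorem and is large. We make no claim of practical efficiency.

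## 2. Related Work

**DTD and XSD inference.** The class of deterministic $k$-OREs, the use of $k$-OAs as hypotheses, covering samples and the generator all come from Bex et al. [2010]. Theorem 1.3 supplies, for their generator, a provably correct counterpart of their automaton learner iKoa. Their exponential lower bound on characteristic samples lets $k$ grow with the alphabet, so it does not apply here. For $k=1$, efficient learners were given by Bex, Neven, Schwentick and Vansummeren [2010] and by Freydenberger and Kötzing [2015]. They use the fact that a letter determines its position.

**Probabilistic automata.** Deterministic probabilistic automata are identifiable in the limit with probability one [Carrasco and Oncina 1999]. The polynomial bounds of Ron et al. [1998] and Clark and Thollard [2004] depend on *distinguishability*: any two states must give noticeably different probabilities to some single word. This parameter can be exponentially small in our setting. With fair coins, the 2-ORE
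$$a\,(e_1+f_1)\cdots(e_n+f_n)\,c\;+\;b\,(e_1+f_1)\cdots(e_n+f_n)\,d$$
has scale $O(n)$, but the two copies of $e_1$ differ by at most $2^{1-n}$ on every word.

Having few states per letter is not by itself known to help. Kearns et al. [1994] encode noisy parity in the distribution of a width-two automaton, which becomes a deterministic 2-OA when letters are indexed by their level. Our proof relies on the automaton coming from an expression.

**Regular expression inference.** The graph in Definition 1.1 is essentially that of Thompson [1968]. Ross [2000] learns stochastic expressions heuristically. Attias et al. [2025] show, under a cryptographic assumption, that unrestricted expressions are hard to PAC learn even under the uniform distribution. We know of no earlier polynomial guarantee for identifying deterministic $k$-ORE languages from random positive examples when $k\ge2$.

**Abstention and queries.** Learners that may abstain but may not err go back to Rivest and Sloan [1988]; see also Li et al. [2008]. We borrow this principle. Our last step uses the following result.

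**Theorem 2.1 (Angluin [1981]).** *Suppose we have a membership oracle for a regular language, and a set of words that reaches every state of its minimal DFA from which acceptance is possible. Then this DFA can be computed in time polynomial in the total length of these words and the size of the alphabet.*

## 3. Basic results

Fix a deterministic $k$-ORE $r$ with a generator of scale $m$, and let $\Sigma$ be its set of letters. The markers ensure $m\ge5$. The *menu* of a position $y$ is the set of letters of its successors. For $b\in\mathrm{menu}(y)$, we write $yb$ for the successor with letter $b$.

A *prefix* is a nonempty prefix of a word of $L(r)$. By determinism it determines a sequence of positions $x_0\to\dots\to x_n$. It *ends at* $x_n$, and its *steps* are the pairs $(x_i,x_{i+1})$, with *source* $x_i$. A *pass* through $t$ is a path from $\mathrm{in}(t)$ to the next visit of $\mathrm{out}(t)$. The walk completes every pass with probability one.

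We constantly use that a path can enter the part of the graph belonging to $t$ only at $\mathrm{in}(t)$, and can leave it only at $\mathrm{out}(t)$. We also use the following observation, obtained by repeatedly descending into a child that holds at least half of the remaining subexpressions.

**(C)** *Among $2^p$ pairwise disjoint subexpressions there are $e_1,\dots,e_p$ for which there is a chain $t_1\supset\dots\supset t_{p+1}$ such that, for each $j\le p$, one child of $t_j$ contains $e_j$ and the other contains $t_{j+1}$.*

**Lemma 3.1.** *From any node, the walk emits at most $m^2$ further letters on average. For every position, the product of the exit probabilities of the iterations above it is at least $m^{-2}$.*

*Proof.* By the bound on weights, every node is visited with probability at least $1/m$. The first claim follows because the expected length is at most $m$. The expected number of emissions of a position is its weight divided by the product in the second claim, and this number is at most $m$. ∎

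### 3.1 Profiles

Put $\theta=1-m^{-3}$. For a word $w=w_1\cdots w_n$ and a letter $a$, define
$$D(w)=\theta^n,\qquad H_a(w)=(1-\theta)\sum_{i:\,w_i=a}\theta^{i-1}.$$
Let $I_b(w)$ be $1$ if $w$ starts with $b$, and $0$ otherwise. Let $\Phi(w)$ be the vector of all numbers
$$I_b(w),\qquad I_b(w)D(w),\qquad I_b(w)H_a(w)\qquad(a,b\in\Sigma).$$
Its entries lie in $[0,1]$. Let $\varphi(y)$ be the expectation of $\Phi$ on the word emitted from $\mathrm{out}(y)$.

**Definition 3.2 (Profile).** Fix a partition of the reals into half-open intervals of length $\eta=m^{-10}$. To *round* a vector is to replace each entry by its interval. The *profile* $\kappa(y)$ is the rounding of $\varphi(y)$. ∎

The expectation of $I_b$ is either $0$ or at least $1/m$, so a profile determines a menu.

Fix a letter $a$. Call a subexpression *branching* if it has two children that both contain a copy of $a$. There are at most $k-1$ of these. For each $t$ that is the root or a child of a branching subexpression, we define an *$a$-piece*. If $t$ contains no branching subexpression, the piece is the set of positions of $t$. Otherwise $t$ contains a largest one, $v$, which holds all copies of $a$ in $t$, and the piece is $t\setminus v$. The $a$-pieces partition the positions, and each contains at most one copy of $a$.

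**Lemma 3.3.** *Let $y$ and $y'$ lie in the same $a$-piece and have the same profile. For every $b$ in their menu, either $yb=y'b$, or both $yb$ and $y'b$ lie in that piece.*

*Proof.* For a node $u$, let $D(u)$ and $H(u)$ be the expectations of $D$ and $H_a$ on the word emitted from $u$. For a position $z$, write $D(z)$ for $D(\mathrm{in}(z))$, and likewise for other functions of nodes. Lemma 3.1 gives $D(u)\ge1-1/m\ge1/2$.

The vector $\varphi(y)$ contains $\alpha(y,yb)$ and its products with $D(yb)$ and $H(yb)$. Since $\alpha(y,yb)\ge1/m$, equality of profiles gives, for all $b$ in the menu,
$$|D(yb)-D(y'b)|\le2m\eta,\qquad|H(yb)-H(y'b)|\le2m\eta.\tag{1}$$

Let the piece be $t$ or $t\setminus v$. A step out of it passes through $\mathrm{out}(t)$, where $t$ is not the root, or through $\mathrm{in}(v)$. We show that if $\mathrm{out}(y)$ silently reaches one of these nodes, then so does $\mathrm{out}(y')$. The lemma then follows by symmetry and determinism.

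*The node $\mathrm{out}(t)$.* Suppose $\mathrm{out}(y)\leadsto\mathrm{out}(t)$. As $t$ does not contain $\triangleleft$, the walk from $\mathrm{out}(t)$ emits another letter. By averaging, some $z$ with $\mathrm{out}(t)\leadsto\mathrm{in}(z)$ has $D(z)\ge D(\mathrm{out}(t))$. Write $z=yb$.

Every $z'\in t$ has $D(z')\le\theta D(\mathrm{out}(t))$. Hence $D(z)-D(z')\ge m^{-3}/2>2m\eta$. By (1), $y'b\notin t$, and so $\mathrm{out}(y')\leadsto\mathrm{out}(t)$.

*The node $\mathrm{in}(v)$.* For a node $u$ within $t$, let $F(u)$ be the expectation of $H_a$ on the word emitted from $u$ until $\mathrm{out}(t)$ is reached. We have $H_a(ww')=H_a(w)+D(w)H_a(w')$ and $D(ww')=D(w)D(w')$. The Markov property at $\mathrm{out}(t)$ therefore gives
$$F(u)=H(u)-\lambda D(u),\qquad\text{where }\lambda=\frac{H(\mathrm{out}(t))}{D(\mathrm{out}(t))}\in[0,2].\tag{2}$$

Call $z\in v$ *initial* if $\mathrm{in}(v)\leadsto\mathrm{in}(z)$. A pass through $v$ emits $a$ with probability at least $1/m$, by the bound on weights. So from some initial position the walk emits $a$ before reaching $\mathrm{out}(v)$ with probability at least $1/m$. Conditioned on this event, it emits at most $m^3$ letters on average. If $z$ is the initial position that maximizes $F$, Jensen's inequality yields
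$$F(z)\ge(1-\theta)\,m^{-1}\theta^{m^3}\ge m^{-4}/4.$$

Now let $z'\in t\setminus v$. Before the walk from $\mathrm{in}(z')$ can emit an $a$ within $t$, it must emit $z'$ and arrive at an initial position. Thus $F(z')\le\theta F(z)$, and $F(z)-F(z')\ge m^{-7}/4>6m\eta$.

Suppose $\mathrm{out}(y)\leadsto\mathrm{in}(v)$ and write $z=yb$. By (1) and (2), $y'b\notin t\setminus v$. If $y'b\notin t$, the first part of the proof makes $y'b$ a successor of $y$. Then $y'b=z\in t$, a contradiction. Hence $y'b\in v$, and $\mathrm{out}(y')\leadsto\mathrm{in}(v)$. ∎

### 3.2 Menus

**Lemma 3.4.** *There is a number $R=R(k)$ for which no positions $y_1,\dots,y_R$ and letters $b_1,\dots,b_R$ satisfy both of the following:*

1. *$b_j\in\mathrm{menu}(y_i)$ whenever $i\ne j$;*
2. *$y_ib_j$ is not a successor of $y_j$ whenever $i<j$.*

*Proof.* Suppose such a sequence is given, with $R$ large. By (2), the $y_i$ are distinct. We pass to a subsequence three times.

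First, number the copies of each letter, and colour each pair $i<j$ by the numbers of $y_ib_j$ and $y_jb_i$. By Ramsey's theorem, we may assume that $y_ib_l$ depends only on $l$ and on whether $i<l$ or $i>l$.

Second, apply (C) and the Erdős–Szekeres theorem, and reverse the numbering if necessary. We may then assume that there is a chain $t_1\supset t_2\supset\cdots$ in which one child of $t_i$ contains $y_i$ and the other contains $t_{i+1}$.

Third, apply Ramsey's theorem again. We may assume that the truth of each of
$$\text{(A)}\quad\mathrm{out}(y_i)\leadsto\mathrm{in}(t_j),\qquad\qquad\text{(B)}\quad\mathrm{out}(y_j)\leadsto\mathrm{out}(t_i)$$
is the same for all $i<j$. For $R$ large enough, ten indices remain. In either order of numbering, (2) implies:

$(*)$ the positions $y_{l-1},y_l,y_{l+1}$ have no common successor with letter $b_l$.

Let $l\in\{3,8\}$ and $i\ne l$. The position $z=y_ib_l$ is a successor of $y_{l-1}$ or of $y_{l+1}$. If $z\notin t_{l-2}$, this step passes through $\mathrm{out}(t_{l-2})$. Then (B) holds, and $z$ violates $(*)$. If $z\in t_{l+2}$, the step passes through $\mathrm{in}(t_{l+2})$. Then (A) holds, and $z$ again violates $(*)$. Therefore
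$$y_ib_l\in t_{l-2}\setminus t_{l+2}.$$
In particular $y_1b_8\in t_6$ and $y_{10}b_3\notin t_5$, so both (A) and (B) hold.

Let $s$ be the child of $t_5$ that contains $y_5$, and let $s'$ be the other child. Both $y_5b_3$ and $y_5b_8$ lie outside $s$, so both are silently reachable from $\mathrm{out}(s)$.

- If $t_5=s\cdot s'$, then by (A) each of $y_2,y_3,y_4$ silently reaches $\mathrm{in}(s')$, necessarily through $\mathrm{out}(s)$. So $y_5b_3$ violates $(*)$.
- If $t_5=s'\cdot s$, then by (B) each of $y_7,y_8,y_9$ silently reaches $\mathrm{out}(t_5)$, necessarily through $\mathrm{out}(s)$. So $y_5b_8$ violates $(*)$.
- If $t_5$ is a disjunction, the only edge from $\mathrm{out}(s)$ leads to $\mathrm{out}(t_5)$. By (B), $y_5b_8$ violates $(*)$. ∎

**Corollary 3.5.** *(a) The intersection of any nonempty family of menus is the intersection of at most $R$ of them.*

*(b) For each $E\subseteq\Sigma$, the positions $y$ with $E\subseteq\mathrm{menu}(y)$ induce at most $k^R$ different maps $b\mapsto yb$ on $E$.*

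*Proof.* (a) Take a minimal subfamily with the same intersection. If it has more than $R$ members, each member misses a letter that all the others contain. This contradicts Lemma 3.4.

(b) Suppose more than $k^R$ positions induce pairwise different maps. Choose $b_R\in E$ on which they do not all agree. More than $k^{R-1}$ of them agree on $b_R$. Choose $y_R$ that disagrees with this group, and continue within the group. This produces a sequence forbidden by Lemma 3.4. ∎

### 3.3 Traces

**Definition 3.6 (Events and traces).** Let $g$ be a set of at most $6k$ subsets of $\Sigma$.

- A step $(y,yb)$ is a *$g$-event* if $b\in E\subseteq\mathrm{menu}(y)$ for some $E\in g$.
- The *$g$-trace* of a prefix lists, in order, the pairs $(\kappa(y),b)$ of its $g$-events $(y,yb)$.
- The *$g$-type* of $y$ records, for each $E\in g$, whether $E\subseteq\mathrm{menu}(y)$ and, if so, the map $b\mapsto yb$ on $E$. ∎

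By Corollary 3.5(b), the number of $g$-types is at most
$$K=(k^R+1)^{6k}.$$
The definition immediately gives:

**(T)** *If $y$ and $y'$ have the same $g$-type and $(y,yb)$ is a $g$-event, then $y'b=yb$ and $(y',y'b)$ is a $g$-event.*

Hence the $g$-events with sources of one type form a *rectangle* $Y\times Z$, in which every member of $Z$ is a successor of every member of $Y$. If $g\subseteq h$, then the $h$-type determines the $g$-type and the $h$-trace determines the $g$-trace.

Let $P$ be a set of profiles of positions; it will be the set discovered so far. A *$P$-prefix* is a prefix in which the source of every step has its profile in $P$. A *guide* over $P$ is a set of at most $3k$ subsets of $\Sigma$, each the intersection of between $1$ and $R$ menus of profiles in $P$. There are at most $(m^R+1)^{3k}$ guides. A guide $g$ is *adequate* for a letter $a$ if any two $P$-prefixes with last letter $a$ and the same $g$-trace end at the same position.

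**Lemma 3.7.** *For every $P$ and $a$, some guide over $P$ is adequate for $a$.*

*Proof.* Consider the nodes $\mathrm{in}(v)$, for branching $v$, and $\mathrm{out}(t)$, for children $t$ of branching subexpressions. There are fewer than $3k$. For each such node $u$, let $Y_u$ consist of the positions $y$ with $\kappa(y)\in P$ and $\mathrm{out}(y)\leadsto u$. If $Y_u$ is nonempty, let $E_u$ be the intersection of the menus of its members. By Corollary 3.5(a), the sets $E_u$ form a guide $g$.

Suppose $\kappa(y)\in P$ and the step $(y,yb)$ changes the $a$-piece. Then $\mathrm{out}(y)\leadsto u\leadsto\mathrm{in}(yb)$ for one of our nodes $u$. Every member of $Y_u$ has $yb$ as a successor, so $b\in E_u\subseteq\mathrm{menu}(y)$. Thus a $P$-prefix changes piece only at $g$-events.

At an event, Lemma 3.3 shows that the next piece is determined by the current piece and the pair $(\kappa(y),b)$. All prefixes start in the same piece. So the trace determines the last piece, which contains at most one copy of $a$. ∎

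### 3.4 Ranks

Consider a path from $\mathrm{in}(r)$ to $\mathrm{in}(t)$ or $\mathrm{out}(t)$. Its *address* has one entry for each proper ancestor of $t$, starting at the root. For an iteration, the entry is the number of its current round. For any other operator, it is the number of the child that contains $t$. Addresses have length at most $m$, so the lexicographic order well-orders them.

The *rank* of a prefix is the least address of a path that emits it and stops immediately afterwards. If a prefix has steps $(y,z)$ and $(y',z')$ in this order, and $y\to z'$, a *shortcut* replaces these two steps and all steps between them by $(y,z')$. The result is a prefix that ends at the same position.

**Lemma 3.8.**

1. *A proper prefix of $w$ has smaller rank than $w$.*
2. *The address of a path does not increase if a closed subpath is deleted, or if a pass through a subexpression is replaced by another pass through it.*
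3. *A shortcut does not increase the rank.*

*Proof.* Take two emissions along a path, and the smallest subexpression $t$ of which a single pass contains both. Either $t$ is a concatenation and they lie in its left and right child, or $t$ is an iteration and they lie in different rounds. In both cases the later address is larger. This proves (1). The same argument shows that a later visit to a node has a larger address than an earlier visit.

Following an edge appends a fixed entry to the address, deletes the last entry, increments the last entry, or does nothing. These operations are monotone on addresses of equal length. So if two paths end at the same node, a weak inequality between their addresses persists under any common continuation. This gives (2), because a complete pass leaves the address unchanged.

For (3), take a path that attains the rank, and define $t$ as above for the emissions of $y$ and $z'$. By monotonicity, it suffices to find a silent path from $\mathrm{out}(y)$ to $\mathrm{in}(z')$ that arrives with no larger address than the original path did.

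If $t=s\cdot s'$, then $y\to z'$ implies $\mathrm{out}(y)\leadsto\mathrm{out}(s)$ and $\mathrm{in}(s')\leadsto\mathrm{in}(z')$. Join shortest such paths by the edge between $s$ and $s'$. This reaches $z'$ in the same pass through $t$, with all round numbers below $t$ equal to $1$.

If $t=s^+$ and some silent path from $\mathrm{out}(y)$ to $\mathrm{in}(z')$ avoids $\mathrm{out}(s)$, it reaches $z'$ in the round of $y$. Otherwise $\mathrm{out}(y)\leadsto\mathrm{out}(s)$ and $\mathrm{in}(s)\leadsto\mathrm{in}(z')$. Joining shortest such paths by the back edge reaches $z'$ in the next round, with all deeper round numbers equal to $1$. ∎

### 3.5 Traces that are likely to be observed

Fix a set $h$ of at most $6k$ subsets of $\Sigma$. In this subsection, events, types and traces refer to $h$. A *stretch* is a sequence of consecutive steps of a prefix. It is *irreducible* if it has no steps $(y,z)$ and $(y',z')$, in this order, such that $y$ and $y'$ have the same type and $y\to z'$.

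A set of positions is *clean* if no event has both ends in it. Let $M$ be a set of subexpressions that includes the root. The *zone* of $t\in M$ is the set of positions for which $t$ is the smallest member of $M$ containing them.

**Lemma 3.9.** *For every irreducible stretch there is such a set $M$, of size bounded in terms of $k$, with the following property. Every zone visited by the stretch is clean, or is a single position that belongs to $M$.*

*Proof.* Process the parse tree bottom-up. At $t$, let $S_t$ be the set of positions of $t$ that lie in no subexpression marked so far. Mark $t$ if the stretch visits $S_t$ and $S_t$ is not clean. Let $M$ consist of the root, the marked subexpressions, and their children. A marked subexpression other than a position has an empty zone. The zone of an unmarked $t\in M$ is contained in $S_t$. So $M$ has the required property, and it remains to bound the number of marks.

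Assign to each marked $t$ one of the at most $K$ rectangles that has an event inside $S_t$. Put $p=(K+1)^2+1$, and suppose that one rectangle $Y\times Z$ is assigned more than $p2^p$ times. Among the subexpressions concerned, either $p+1$ are nested or $2^p$ are pairwise disjoint. Using (C) in the latter case, we obtain a chain $t_1\supset\dots\supset t_{p+1}$ such that each difference $t_j\setminus t_{j+1}$ meets $Y$, meets $Z$, and is visited by the stretch.

The rectangle contains a transition from the first difference into the last, and one from the last into the first. Consequently,
$$\mathrm{in}(t_j)\leadsto\mathrm{in}(t_l)\quad\text{and}\quad\mathrm{out}(t_l)\leadsto\mathrm{out}(t_j)\qquad(2\le j\le l\le p).\tag{3}$$

By the Erdős–Szekeres theorem, the stretch visits $K+2$ differences in increasing or in decreasing order. In the first case it has $K+1$ different steps that pass through nodes $\mathrm{in}(t_j)$, with $j\ge2$ increasing over time. In the second case it has $K+1$ different steps through nodes $\mathrm{out}(t_j)$, with $j\ge2$ decreasing. Two of these steps have sources of the same type. By (3), they contradict irreducibility. So there are at most $Kp2^p$ marks. ∎

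Given a set $M$ of subexpressions, call a subexpression a *block* if it is maximal among those that contain no member of $M$. Let $\pi$ be a path whose two ends are nodes of members of $M$. Contract each of its passes through a block to a single edge, and then erase closed subpaths until a simple path $\pi^\circ$ remains. A *filling* of $\pi^\circ$ replaces each contracted edge by an arbitrary pass through the same block.

**Lemma 3.10.** *The walk from the first node of $\pi$ begins with a filling of $\pi^\circ$ with probability at least $m^{-11|M|}$.*

*Proof.* The probability is the product of the probabilities of the uncontracted edges of $\pi^\circ$, each of which occurs once. Put $q=|M|$. Call a subexpression *special* if it belongs to $M$, or has two children that both contain members of $M$. There are at most $2q$ special subexpressions. Together they have at most $4q$ edges of probability less than one.

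The other subexpressions that contain a member of $M$ form at most $2q$ chains $t_0\supset\dots\supset t_{n-1}$. Here $t_{i+1}$ is a child of $t_i$, and $t_n$ is special. An edge of $t_i$ with probability less than one is of one of two kinds:

- It is *straight* if it is an exit edge, or chooses $t_{i+1}$ at a disjunction or option.
- Otherwise it is a *turn*: a back edge, the skipping of an option, or the choice of a block.

By Definition 1.2 and Lemma 3.1, the straight edges above any one member of $M$ have product at least $m^{-3}$. All straight edges together thus contribute at least $m^{-3q}$.

The path $\pi^\circ$ traverses a chain at most twice, once starting from $\mathrm{in}(t_0)$ and once starting from $\mathrm{out}(t_n)$. From $\mathrm{in}(t_0)$, it descends through the nodes $\mathrm{in}(t_i)$ until it turns, and then ascends through the nodes $\mathrm{out}(t_i)$. A second turn would be a back edge to a node already visited. From $\mathrm{out}(t_n)$, it ascends until it takes a back edge, and then descends. A second turn would lead to a node $\mathrm{out}(t_i)$ already visited.

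So there are at most $4q$ turns. The product is at least $m^{-4q}\,m^{-3q}\,m^{-4q}$. ∎

**Proposition 3.11.** *There is a constant $c$, depending only on $k$, for which the following holds. Let $w$ be a prefix with at most $3K^3$ events, all of whose event-free stretches are irreducible. With probability at least $\gamma=m^{-c}$, a random word has a prefix that has the same trace as $w$, ends at the same position, and has rank at most that of $w$.*

*Proof.* Fix a path that attains the rank of $w$. For each maximal event-free stretch, take the set $M$ of Lemma 3.9. Call the nodes $\mathrm{in}(t)$ and $\mathrm{out}(t)$ with $t\in M$ the *boundary nodes* of that stretch.

We *keep* all events. We also keep each step $(y,z)$ of a stretch for which $\mathrm{out}(y)\leadsto u\leadsto\mathrm{in}(z)$ holds for one of its boundary nodes $u$. By irreducibility, each $u$ accounts for at most $K$ steps of the stretch. The number of kept steps is therefore bounded in terms of $k$. So is the number of *segments*, the maximal nonempty stretches of steps that are not kept.

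Consider a segment from position $x$ to position $x'$, and the corresponding subpath $\pi$ from $\mathrm{out}(x)$ to $\mathrm{out}(x')$. It visits no boundary node. Hence all subexpressions whose nodes it visits have the same smallest enclosing member of $M$. The zone of this member contains $x$, and $x\notin M$, so this zone is clean.

Form $\pi^\circ$ with respect to $M\cup\{x,x'\}$. Every block that it traverses lies in that zone, and so do $x$ and $x'$. Thus every filling of $\pi^\circ$ leads from $x$ to $x'$ without an event.

Now replace the subpath of every segment by an arbitrary filling. The resulting prefix has the same trace and end as $w$. By Lemma 3.8(2), its rank is no larger. The walk emits such a prefix if it follows a filling at each segment and emits the prescribed next position at each kept step. By the Markov property, these probabilities multiply. Each kept step has probability at least $1/m$, and Lemma 3.10 bounds the probability for each segment. ∎

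## 4. The Learning Algorithm

The learner maintains a set $P$ of profiles and a table $T$. The table has a cell $T[a,g,\sigma]$ for every letter $a$, guide $g$ over $P$, and list $\sigma$ of at most $K^2$ pairs from $P\times\Sigma$. A cell is blank, holds a rounded vector, or holds the symbol $*$. It *allows* $\kappa$ if it holds $\kappa$ or $*$.

The learner does not know which guides are adequate, so it requires the consent of all guides. It also does not know the types of positions, which it would need in order to shorten a long trace. We let an adversary choose them.

### 4.1 Decoding a prefix

**Definition 4.1 (Reduction game).** Let $w$ be a prefix with last letter $a$, let $g$ be a guide, and let $\kappa$ be a rounded vector. Two players, Spoiler and Reducer, build a list that is initially empty. They treat each pair $(\kappa_j,b_j)$ of the $g$-trace of $w$ in turn.

1. Spoiler appends the pair to the list and gives it a colour from $\{1,\dots,K\}$.
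2. Reducer may *cut*. She chooses an earlier entry $(\kappa_i,b_i)$ of the same colour, and replaces it and all later entries by the single entry $(\kappa_i,b_j)$ of that colour.
3. Reducer loses if the list now has more than $K^2$ entries.

At the end, Reducer wins if $T[a,g,\sigma]$ allows $\kappa$, where $\sigma$ is the final list without its colours. ∎

For fixed $k$ there are polynomially many coloured lists. Backward induction therefore determines the winner in time polynomial in $m$ and $|w|$.

Suppose every cut in a play joins two entries whose sources have the same $g$-type. By (T), each cut is then a shortcut whose new step is a $g$-event. So the final list is the $g$-trace of a prefix obtained from $w$ by shortcuts. We call such a play *faithful*.

**Definition 4.2 (Decoding).** A prefix $w$ is *ready* if all its proper prefixes are decoded as members of $P$. Its traces are computed from these decoded values. A ready prefix is *decoded as $\kappa$* if $\kappa$ is the only vector occurring in $T$ for which Reducer wins the game for every guide over $P$. Otherwise it is not decoded. ∎

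This is a recursion on the length of $w$, and it can be evaluated in time polynomial in $m$ and $|w|$.

### 4.2 Filling the table

To *record* $\kappa$ in a cell means to write $\kappa$ if the cell is blank, and to write $*$ if it holds anything other than $\kappa$. The batch size $N$ is chosen in Section 4.3.

> **Algorithm 1: LearnProfiles**
>
> Start with $P=\emptyset$ and a blank table. Repeat the following round until it changes neither $P$ nor $T$. All decoding in a round uses $P$ and $T$ as they were at its start.
>
> 1. Draw $N$ fresh random words.
> 2. For each letter $a$, guides $g,g'$ over $P$, and list $\tau$ of at most $3K^3$ pairs from $P\times\Sigma$, form the *class* of all ready prefixes with last letter $a$ and $(g\cup g')$-trace $\tau$.
> 3. For each class such that at least $\gamma N/2$ of the words have a prefix in it:
>    - remove from each of these words its shortest prefix in the class;
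>    - average $\Phi$ over the remaining suffixes, and round the average to obtain $\kappa$;
>    - record $\kappa$ in $T[a,g,\sigma]$, where $\sigma$ is the $g$-trace determined by $\tau$, provided $|\sigma|\le K^2$.
> 4. Add to $P$ the value of every decoded prefix of the $N$ words. New cells are blank.

A class is *pure* if all its members end at the same position. A round is *good* if the following hold.

- **(G1)** Step 3 processes every class in which a random word has a prefix with probability at least $\gamma$.
- **(G2)** Whenever Step 3 processes a pure class whose members end at $x$, it obtains $\kappa(x)$.
- **(G3)** For each position $x$, some word of the batch has a prefix of least rank among all prefixes that end at $x$.

**Proposition 4.3 (Soundness).** *After any number of good rounds, $P$ consists of profiles of positions, and every decoded prefix is decoded as the profile of its end.*

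*Proof.* We use induction on the number of rounds. The claim about $P$ follows from the correctness of decoding in earlier rounds.

Let $g$ be adequate for $a$ with respect to the current $P$. Suppose some $P$-prefix with last letter $a$ and $g$-trace $\sigma$ ends at $x$. Anything recorded in $T[a,g,\sigma]$ came from a class of an earlier round. Decoding was correct in that round, and $P$ only grows. So the class consisted of $P$-prefixes with last letter $a$ and $g$-trace $\sigma$. By adequacy they all end at $x$, and (G2) gives
$$T[a,g,\sigma]\text{ is blank or holds }\kappa(x).\tag{4}$$

Now let $w$ be a ready prefix with last letter $a$ that ends at $x$. By induction on its length, it is a $P$-prefix and its traces are computed correctly. Lemma 3.7 provides an adequate guide $g$. Let Spoiler colour each event by the $g$-type of its source. Every play is then faithful, so the final list is the $g$-trace of a $P$-prefix that ends at $x$. By (4), Reducer can win only for $\kappa=\kappa(x)$. ∎

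**Proposition 4.4 (Completeness).** *If all rounds are good, then when Algorithm 1 stops, every prefix is decoded as a member of $P$.*

*Proof.* Suppose not, and let $\rho$ be the least rank of a counterexample. By Lemma 3.8(1), every prefix of rank at most $\rho$ is ready. We first show that every such prefix $w$ is decoded.

Let $w$ have last letter $a$ and end at $x$. Let $g$ be any guide, let $g'$ be a guide adequate for $a$, and put $h=g\cup g'$. In the game for $g$, Reducer cuts whenever the new entry agrees with an earlier entry both in its colour and in the $g$-type of its source. The list then never has more than $K^2$ entries after her move, and the play is faithful. So the final list $\sigma$ is the $g$-trace of a prefix $w'$ obtained from $w$ by shortcuts.

Next, consider each maximal stretch of $w'$ without $g$-events. Apply shortcuts between steps whose sources have the same $h$-type, until the stretch is irreducible with respect to $h$. By (T), this creates no $g$-event. The resulting prefix $w''$ still has $g$-trace $\sigma$ and ends at $x$. By Lemma 3.8(3), its rank is at most $\rho$.

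By (T) again, an irreducible stretch contains at most $K$ $h$-events. The $h$-trace $\tau$ of $w''$ therefore has length at most
$$K^2+(K^2+1)K\le3K^3,$$
and Proposition 3.11 applies to $w''$. With probability at least $\gamma$, a random word has a prefix that ends at $x$, has $h$-trace $\tau$, and has rank at most $\rho$. Such a prefix is ready, so it belongs to the class given by $a,g,g',\tau$.

This class is pure, because $\tau$ determines the $g'$-trace and $g'$ is adequate. By (G1) and (G2), the last round recorded $\kappa(x)$ in $T[a,g,\sigma]$. That round changed nothing, so the cell already allowed $\kappa(x)$.

Thus Reducer wins for $\kappa(x)$ and every guide $g$. Taking $g=g'$ and using (4), we see that $\kappa(x)$ occurs in $T$. No other vector wins, by the proof of Proposition 4.3. Hence $w$ is decoded.

Finally, let a counterexample of rank $\rho$ end at $x$. It is decoded, so $\kappa(x)\notin P$. By (G3), the last batch contains a prefix of rank at most $\rho$ that ends at $x$. This prefix is decoded too, so Step 4 added $\kappa(x)$ to $P$. This contradicts the stopping condition. ∎

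### 4.3 The whole Algorithm

*Proof of Theorem 1.3.* All polynomials below depend on $k$. We first obtain success probability $2/3$.

*Rounding.* Put $\zeta=\eta/(100m^3)$. Choose the offset of the partition in Definition 3.2 uniformly among the multiples of $\zeta$ in $[0,\eta)$. The vectors $\varphi(y)$ have at most $2m^3$ entries in total. Each entry is within $\zeta$ of an endpoint of an interval for at most three offsets. So, with probability at least $0.9$, any estimate of any $\varphi(y)$ with error at most $\zeta$ in each entry rounds to $\kappa(y)$.

*Rounds.* While all rounds are good, $P$ has at most $m$ elements, and there are polynomially many cells and classes. Each cell changes at most twice. So Algorithm 1 stops after polynomially many good rounds.

The classes of a round are fixed before its batch is drawn, and membership in a class depends only on the prefix. Consider a pure class whose members end at $x$. Given which words have a prefix in it, the suffixes in Step 3 are independent and are distributed as the word emitted from $\mathrm{out}(x)$. Hoeffding's inequality therefore bounds the probability that (G1) or (G2) fails.

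For (G3), the walk reaches $x$ with all round numbers equal to $1$ with probability at least $1/m$, and this is the least possible address for $x$. The same bound lets us read $\Sigma$ off a preliminary batch. By a union bound, for a suitable polynomial $N$, the alphabet is correct and all rounds are good with probability at least $0.9$.

By Markov's inequality, the total length of the words drawn is polynomial with probability at least $0.9$. We abort any run that exceeds the resulting polynomial time bound. Altogether, a run succeeds with probability at least $0.7$.

*The automaton.* After a successful run, Propositions 4.3 and 4.4 let us compute the menu after any prefix in polynomial time. A word belongs to $L(r)$ exactly if it starts with $\triangleright$, ends with $\triangleleft$, and each later letter lies in the menu of the preceding prefix. We thus have a membership oracle for $L(r)$.

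By (G3), the prefixes of the last batch reach every position. Together with the empty word, they reach every state of the minimal DFA from which acceptance is possible. Theorem 2.1 now yields this DFA.

Remove its dead state, and split every non-initial state $q$ into pairs $(b,q)$, one for each letter $b$ that enters $q$. The position at which a prefix ends determines both its last letter and its state. So at most $k$ pairs have letter $b$, and we obtain a deterministic $k$-OA for $L(r)$.

*Confidence.* Perform $O(\log(1/\delta))$ independent runs, put their minimal DFAs in a canonical form, and return the majority answer with its $k$-OA. ∎

## 5. Conclusions

For every fixed $k$, the language of a deterministic $k$-ORE can be identified from random positive examples in time polynomial in the scale of its generator. This gives a guarantee for the statistical inference problem that Bex et al. approached experimentally.

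Removing the dependence of the exponent on $k$ would have consequences elsewhere. A Boolean function of $j$ out of $n$ variables gives a deterministic $2^j$-ORE of scale $O(n2^j)$. It reads the variables in order, branches on the relevant ones, and ends with the value. Its random words are uniformly distributed labelled examples. A learner polynomial in both $m$ and $k$ would therefore learn juntas of $\log n$ variables in polynomial time, the problem studied by Mossel et al. [2004].

Three questions remain open. First, Lemma 3.3 uses the independence of the coins. We do not know whether the theorem holds for arbitrary random walks on the Glushkov automaton. Second, we do not know whether the condition on weights, and with it the factor $3^d$ in Corollary 1.4, can be dropped. Third, the construction of Brüggemann-Klein and Wood [1998] turns the learned DFA into a deterministic expression, but we have not shown that a concise expression can be found in polynomial time.

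## References

Angluin, D. 1981. A note on the number of queries needed to identify regular languages. *Information and Control* 51, 76–87.

Attias, I., Reyzin, L., Srebro, N., and Vardi, G. 2025. On the hardness of learning regular expressions. arXiv:2510.04834.

Bex, G. J., Gelade, W., Neven, F., and Vansummeren, S. 2010. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Transactions on the Web* 4, 4. arXiv:1004.2372. (Cited as Bex et al.)

Bex, G. J., Neven, F., Schwentick, T., and Vansummeren, S. 2010. Inference of concise regular expressions and DTDs. *ACM Transactions on Database Systems* 35, 2.

Brüggemann-Klein, A. and Wood, D. 1998. One-unambiguous regular languages. *Information and Computation* 140, 229–253.

Carrasco, R. C. and Oncina, J. 1999. Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO Theoretical Informatics and Applications* 33, 1–19.

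Clark, A. and Thollard, F. 2004. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* 5, 473–497.

Freydenberger, D. D. and Kötzing, T. 2015. Fast learning of restricted regular expressions and DTDs. *Theory of Computing Systems* 57, 1114–1158.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E., and Sellie, L. 1994. On the learnability of discrete distributions. In *STOC*, 273–282.

Li, L., Littman, M. L., and Walsh, T. J. 2008. Knows what it knows: a framework for self-aware learning. In *ICML*, 568–575.

Mossel, E., O'Donnell, R., and Servedio, R. A. 2004. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences* 69, 421–434.

Rivest, R. L. and Sloan, R. 1988. Learning complicated concepts reliably and usefully. In *AAAI*, 635–640.

Ron, D., Singer, Y., and Tishby, N. 1998. On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences* 56, 133–152.

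Ross, B. J. 2000. Probabilistic pattern matching and the evolution of stochastic regular expressions. *Applied Intelligence* 13, 285–300.

Thompson, K. 1968. Regular expression search algorithm. *Communications of the ACM* 11, 419–422.
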